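# Programming FedAVG-GC: Convergence with Local Steps and Top-k Error Feedback Is Undecidable on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning saves communication by taking $\tau$ local steps per round and uploading a fraction $\delta$ of the coordinates. Methods such as WingsFL choose $(\tau,\delta)$ from a key term in a convergence bound. We show how far such a term can be sharpened for FedAVG with Top-$k$ and error feedback, run with exact gradients, exact arithmetic, a constant stepsize and ties broken by index.

Fix a rational stepsize $\gamma\le1/L$, finitely many rational ratios $\delta\le1/10$, and any recursively enumerable set $S$ of pairs with these ratios. We construct convex $L$-smooth quadratics on which uncompressed FedAVG converges linearly for every $\tau$, while the compressed method reaches a prescribed accuracy exactly for the pairs in $S$. Sixteen workers suffice for one ratio.

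A second construction converges linearly outside $S$. On $S$ its error floor is at least of order $\zeta^2\min\{1,\gamma L\tau/\delta\}^2$, where $\zeta$ measures heterogeneity. For small $\gamma L\tau/\delta$ this is the worst possible floor, up to a factor depending only on the number of workers. Hence every computable valid bound, even one that reads the whole instance, reports a floor of worst-case order on some instance whose true floor is zero.

## 1 Introduction

Local training and sparsification are two standard ways to reduce communication in federated learning. Their combination with error feedback is called FedAVG-GC in [1]. That paper states convergence bounds controlled by $\phi=2^\tau/\delta^2$. Its algorithm, WingsFL, treats pairs with equal $\phi$ as interchangeable and selects the one with the cheapest iterations.

The exponential is avoidable: standard error-feedback arguments give $(\tau/\delta)^2$ in its place [2, 3]. But this is still a worst-case quantity, and a tuner needs to compare pairs on the problem at hand. Without compression, FedAVG on quadratics is an affine recursion, and linear algebra settles its convergence. This suggests two questions about the compressed method:

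1. On a fixed quadratic problem, what can the set of successful pairs look like?
2. Can a better key term, computed from the problem, tell which pairs succeed?

For the first question, the set need have no structure. On any finite menu of rational ratios up to $1/10$, it can be any set that a program can list. For example, training can converge exactly when $\tau$ is prime.

For the second question, the answer is no in general. Even at arbitrarily small stepsizes, no algorithm distinguishes linear convergence from an error floor of worst-case order.

Our contributions concern exact gradients, exact arithmetic, ties broken by index, and parameters held fixed during a run.

- We characterize the sets of pairs on such a menu that can reach a target accuracy. They are exactly the recursively enumerable sets (Theorem 1).
- We prove a gap between floor zero and the worst-case floor (Theorem 2). It limits every computable convergence bound and every tuner (Corollary 3).
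- We make convex quadratic workers simulate a counter machine. Each instruction is executed by delaying one coordinate for one round.

## 2 Preliminaries

### 2.1 FedAVG-GC

The objective is $f=\frac1n\sum_if_i$ on $\mathbb R^d$. In round $T\ge0$, worker $i$ takes $\tau$ gradient steps of size $\gamma$ from $\mathbf x_T$ and ends at $\mathbf x_T-\Delta^i_T$. With $k=\delta d$ and $\mathbf e_0^i=0$, the update is

$$\hat\Delta^i_T=\mathrm{Top}_k(\mathbf e^i_T+\Delta^i_T),\qquad \mathbf e^i_{T+1}=\mathbf e^i_T+\Delta^i_T-\hat\Delta^i_T,\qquad \mathbf x_{T+1}=\mathbf x_T-\frac1n\sum_i\hat\Delta^i_T .$$

Top-$k$ keeps the $k$ entries of largest magnitude and prefers the smaller index in a tie. This is Algorithm 3 of [1] with equal weights and no noise, with $\gamma$ absorbed into the updates.

We measure accuracy at a uniformly random server iterate:

$$G_N=\frac1N\sum_{T<N}\|\nabla f(\mathbf x_T)\|^2 .$$

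A run *reaches* $\epsilon$ if $G_N<\epsilon$ for some $N\ge1$. Its *floor* is $\limsup_N G_N$.

### 2.2 Counter Machines

A counter machine has finitely many states and finitely many nonnegative integer counters. A non-halting state either increments a counter or tests one. A test has two transitions: a zero branch, and a branch that decrements a positive counter.

A set is *recursively enumerable* (r.e.) if some program halts exactly on its members. Every r.e. set of nonnegative integers is the halting set of a counter machine that receives its input in the first counter. The machine can be computed from the program [4].

## 3 Theoretical Analysis of FedAVG-GC

Section 4 gives the construction, and the Appendix contains all proofs.

### 3.1 Assumptions

We use the following assumptions of [1].

**Assumption 1** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (Heterogeneity). For some $\zeta\ge0$ and $Z\ge1$, and all $\mathbf x$,
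$$\frac1n\sum_i\|\nabla f_i(\mathbf x)\|^2\le\zeta^2+Z^2\|\nabla f(\mathbf x)\|^2.$$

For the constructions, fix rationals $L>0$ and $\gamma\in(0,1/L]$, and a menu $\mathcal D$ of $r$ rational ratios in $(0,1/10]$. For $\tau\in\mathbb N=\{1,2,\dots\}$ put

$$n=12r+4,\quad h=\frac L2,\quad q=1-\gamma h,\quad \alpha=1-q^\tau,\quad \rho=1-\frac\alpha n,\quad \psi=\frac{\gamma L\tau}{\delta}.$$

**Definition.** A *benign instance* consists of a rational initial point and $n$ convex $L$-smooth quadratics with rational coefficients, such that:

- $\delta d$ is an integer for every $\delta\in\mathcal D$;
- $f$ is $\frac{L}{2n}$-strongly convex, with minimizer $0$;
- uncompressed FedAVG satisfies $\|\mathbf x_T\|\le\rho^T\|\mathbf x_0\|$ for every $\tau$.

For a benign instance we always take $\zeta^2=\frac2n\sum_i\|\nabla f_i(0)\|^2$ and $Z=3n$. Assumption 2 then holds, because $2L^2\|\mathbf x\|^2\le8n^2\|\nabla f(\mathbf x)\|^2$.

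### 3.2 The Worst-Case Benchmark

The following bound comes from the standard virtual-sequence argument [2, 3]. We include it for comparison and do not claim it as new.

**Proposition** (Worst-case floor). *Let Assumptions 1 and 2 hold, let $f^*=\inf f>-\infty$, and let $\psi\le1/(15Z)$. Then*

$$G_N\le\frac{8(f(\mathbf x_0)-f^*)}{\gamma\tau N}+200\,\psi^2\zeta^2 .$$

### 3.3 Which Pairs Converge

**Theorem 1** (Reaching a target). *Let $\epsilon>0$ be rational and let $S\subseteq\mathbb N\times\mathcal D$ be r.e. From a program for $S$ one can compute a benign instance on which:*

1. *if $(\tau,\delta)\in S$, then $\|\mathbf x_T\|=O(T^2\rho^T)$;*
2. *if $(\tau,\delta)\in(\mathbb N\times\mathcal D)\setminus S$, then $G_N\ge\epsilon$ for every $N$.*

*Conversely, on every benign instance, the set of pairs in $\mathbb N\times\mathcal D$ that reach $\epsilon$ is r.e.*

**Theorem 2** (Zero floor or large floor). *Let $S\subseteq\mathbb N\times\mathcal D$ be r.e. From a program for $S$ one can compute a benign instance with $\zeta>0$ on which:*

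1. *if $(\tau,\delta)\in(\mathbb N\times\mathcal D)\setminus S$, then $\|\mathbf x_T\|=O(T\rho^T)$;*
2. *if $(\tau,\delta)\in S$, then*
$$\liminf_{N\to\infty}G_N\ \ge\ \frac{\zeta^2\min\{1,\psi^2\}}{(10n)^4}.\tag{1}$$

The constants in $O(\cdot)$ may depend on the instance and the pair.

### 3.4 Consequences for Co-optimization

**Corollary 3.** *All pairs below lie in $\mathbb N\times\mathcal D$.*

*(a) Fix a pair. Suppose an algorithm returns a valid rational upper bound on the floor of every benign instance. Then it returns at least the right side of (1) on some instance with $\zeta>0$ on which the run converges linearly.*

*(b) Fix two distinct pairs. No algorithm selects one whose run converges to the minimizer on every benign instance where at least one of them does.*

*(c) For one ratio and any rational $\epsilon>0$, there is a single benign instance with 16 workers on which it is undecidable, given $\tau$, whether the run reaches $\epsilon$. On the successful values of $\tau$, the number of rounds needed has no computable upper bound.*

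**Remark 1.** (How far the key term can be improved) Let $\psi\le1/(45n)$. The Proposition and (1) then differ by the factor $200(10n)^4$, which is an absolute constant for one ratio. Thus no computable bound beats $\psi^2\zeta^2$ by more than a constant on all convergent instances, even with access to every Hessian and the initial point.

**Remark 2.** (Equal $\phi$ does not mean equal behavior) The pairs $(28,0.5\%)$, $(30,1\%)$ and $(32,2\%)$ share the default value of $\phi$ in [1]. By Theorem 1, any subset of them can be the successful one. Success can also alternate as $\delta$ grows, or occur exactly at prime $\tau$. Since $\gamma$ is arbitrary, it can be taken small enough to meet the stepsize conditions of [1] on any finite grid.

**Remark 3.** (Scope) The instances depend on $\gamma$, have large dimension, and use exact ties and cancellations. The individual $f_i$ may be unbounded below, which Assumptions 1 and 2 allow. We make no claim about noisy or generic problems, or about schedules that change the pair during a run. The results do not conflict with the speed-ups measured in [1].

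## 4 Construction: A Counter Machine Inside FedAVG-GC

Large linear terms, called *carriers*, dictate which coordinates Top-$k$ sends, apart from ties. Small quadratic terms break those ties. Workers with opposite carriers make the same choices, so the carriers cancel at the server. A coordinate that is sent one round late retains a small trace of the delay, and these traces store the counters.

### 4.1 Coordinates and Units

Write $\mathbb R^d=\mathbb R^D\times\mathbb R^D\times\mathbb R^{d-2D}$. The first two blocks are identically ordered *copies*, and the third is *hidden*. The iterates will have the form $\mathbf x_T=(x_T,x_T,0)$.

A copy consists of a *core*, whose size does not depend on $d$, and a *bulk* of $M=2d/5$ coordinates. We write $\mathbf 1_j$ for the indicator vector of a coordinate or set $j$. For a named coordinate such as $z$, we write $z_T$ for $x_T[z]$.

Workers come in *units* of two. The second worker's loss is the first worker's loss with the copies exchanged. It therefore suffices to describe the first worker.

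A *programmable unit* $(b,U,V)$ is given by an integer carrier $b\in\mathbb Z^D$ and rational matrices $U,V$ of equal size with $U^\top b=0$. Lemma 1 realizes it by a convex quadratic whose update on its own copy is

$$\gamma\tau\,b+\frac\alpha\lambda\,UV^\top x_T.\tag{2}$$

Here $\lambda$ is a large integer common to all units.

Two *anchor* units have diagonal Hessians and no linear term.

- The core anchor has curvature $h$ on its core, except on the coordinates named $y$ below. There its curvature is $h'=2h-\gamma h^2\in[h,L]$.
- The bulk anchor has curvature $h$ on its bulk and on the hidden block.

Note that $1-\gamma h'=q^2$. Put $\hat\rho=1-(1-q^{2\tau})/n<\rho$.

Each ratio $\delta'\in\mathcal D$ has a *module* of six further units, so there are $2(6r+2)=n$ workers. Modules have disjoint core coordinates and share the bulk. For a module, put $\kappa=\delta'd$ and $m=\lfloor2/(5\delta')\rfloor-1$. Then

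$$m\ge3,\qquad M/2\le m\kappa\le M-\kappa .\tag{3}$$

The module is designed to compute when the run uses $k=\kappa$.

### 4.2 Selectors

A *selector* uses $g\ge2$ core coordinates called *gates* and one further core coordinate $c$. Its *pool* is the first $m(\kappa-g-1)+1$ bulk coordinates. With $p=d^2+1$, its carrier is

$$b=p\,\mathbf 1_{\rm pool}+(mp-1)\,\mathbf 1_{\rm gates}+p(mp-1)\,\mathbf 1_c .\tag{4}$$

The rounds $T\equiv-1\pmod m$ are *decision rounds*. When $k=\kappa$, a selector withholds exactly one gate in each decision round (Lemma 3).

### 4.3 The Machine

By Lemma 4, we can compute an integer $R\ge2$ for which

$$\mathrm{code}(\tau)=\#\{j\ge1:\ R(\hat\rho/\rho)^{jm-1}>1\}$$

is injective. Take a counter machine that, on input $\mathrm{code}(\tau)$, recovers $\tau$ by search and halts exactly when $(\tau,\delta')\in S$.

Add a new start state with two transitions. The transition **load** increments the first counter and stays in the start state. The transition **go** enters the original initial state. Give the halting state a self-loop, **halt**.

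Create a selector with one gate per transition and two idle gates $\circ,\bullet$. List **load** before **go**. Add six core coordinates $z,y,y^*,o,u,u^*$.

Suppose a legal computation has used each transition $j$ exactly $w_j$ times. Each counter $C$ equals its increments minus its decrements. For a state $s$ other than the start state, the indicator $I_s$ of being in $s$ equals its entries minus its exits. So $C$ and $I_s$ are linear forms in $w$, and neither involves $w_{\rm halt}$. Substitute $x[j]-x[\circ]$ for $w_j$ and define linear *scores*:

| Gate $j$ | Score $F_j(x)$ |
|---|---|
| **load** | $-y$ |
| **go** | $-y^*$ |
| zero branch of a test of $C$ in state $s$ | $2C-2I_s$ |
| any other transition, leaving state $s$ | $-I_s$ |
| $\circ$ or $\bullet$ | $0$ |

**Controllers.** These are two programmable units $(\pm b,U,V_\pm)$, with $b$ from (4). For each gate $j$, the matrix $U$ has the column $\mathbf 1_j-\mathbf 1_c/p$, and $(V_\pm^\top x)_j=\pm F_j(x)-z$.

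**Relays.** These two units have losses $\frac h2x^\top Px\pm b'^\top x$ on their own copy. Here $b'$ is the indicator of $\kappa-5$ bulk coordinates. The matrix $P$ is the orthogonal projection onto the span of

$$\mathbf 1_o-\mathbf 1_{\rm halt}+\mathbf 1_\bullet\qquad\text{and}\qquad\mathbf 1_u-\mathbf 1_{u^*}.$$

The coordinate $o$ will report halting, and $u$ will report that $k\ge\kappa$.

### 4.4 Output Units

**For Theorem 1.** Take a new selector with two gates $j_1<j_2$ and carrier $b$. Let $U=\mathbf 1_{j_2}-\mathbf 1_{j_1}$. The output units are $(b,U,\mathbf 1_o)$ and $(-b,U,-\mathbf 1_u)$.

**For Theorem 2.** Call the first $m\kappa$ bulk coordinates the *ring* and the next $\kappa$ the *stall block*. Put

$$b=2B\,\mathbf 1_{\rm ring}+B\,\mathbf 1_{\rm stall},\qquad U=2m\,\mathbf 1_{\rm stall}-\mathbf 1_{\rm ring}.$$

The output units are $(b,U,\mathbf 1_o)$ and $(-b,U,0)$. The integer $B$ is common to all modules. Choose it so that every carrier in the instance has squared norm at most $4B^2M$. Then $\zeta^2\le8B^2M$.

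### 4.5 Order of the Parameters

The machines and the core do not depend on $d$, so we fix them first. Next choose $d$ large enough, and suitably divisible, that:

- $M$ and all $\kappa$ are integers, and distinct values of $\kappa$ differ by at least 5;
- every $\kappa$ is at least twice the size of the core;
- the hidden block is at least four times as large as the core.

By (3), every pool then has between $d/10$ and $M$ coordinates. Hence every programmable unit has at least $k$ nonzero carrier entries, for every $k$ on the menu.

Now fix $B$ and $\lambda$. Finally, take a small rational $\eta>0$ as in Lemma 5. In each module set

$$z_0=u_0^*=\eta,\qquad y_0=\frac\eta\lambda\Big(\frac{\gamma h}n\Big)^2,\qquad y_0^*=\frac{y_0}R .$$

All other coordinates start at zero.

## 5 Related Work

**Joint Choice of Local Steps and Compression.** WingsFL [1] and FedLuck [5] select both parameters through a factor extracted from an upper bound. TALLOP [6] instead predicts the loss produced by each allocation. Corollary 3 concerns long-run guarantees for FedAVG-GC and applies to any computable rule.

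**Limits of Error Feedback.** Basu et al. [2] obtain the $(\tau/\delta)^2$ dependence under bounded gradients. Stich [3] treats $\tau=1$ under Assumption 2. Beznosikov et al. [7] show that Top-1 can diverge on quadratics without error feedback.

The closest negative result we know is due to Berg Thomsen, Taylor and Dieuleveut [8]. Alongside tight Lyapunov analyses, they give two-cycles of error feedback on quadratics with opposite linear terms, using adversarial compressor responses. We also use opposite linear terms. Our compressor is Top-$k$ itself, and the dynamics can carry out any computation.

**Computation by Dynamical Systems.** General piecewise affine maps can simulate Turing machines [9]. Online gradient descent can encode polynomial-space computations [10], and replicator dynamics in games are Turing complete [11]. Sharma [12] proves hardness results for tuning gradient descent on piecewise quadratic, possibly discontinuous objectives. Here the losses are fixed convex quadratics, their average is well conditioned, and Top-$k$ is the only nonlinearity.

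Two ideas in the construction have earlier relatives. Letting the smallest score fire and add a fixed vector to all scores is the principle of the Waterfall Model [13]. Sending the tallest accumulated carriers is the greedy rule of bamboo garden trimming [14].

## 6 Conclusion

The key term of FedAVG-GC can be reduced from $2^\tau/\delta^2$ to $(\tau/\delta)^2$ by standard arguments. In the exact, constant-parameter model studied here, no computable refinement separates the instances that attain the resulting floor from those with no floor. A tuner that always finds a convergent pair among given candidates therefore needs assumptions beyond smoothness, convexity and conditioning. Whether gradient noise or random perturbation of the data is enough remains open.

## References

1. *WingsFL: Speed-up Federated Learning via Co-optimization of Communication Frequency and Gradient Compression Ratio.* Manuscript.
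2. D. Basu, D. Data, C. Karakus, S. Diggavi. Qsparse-local-SGD. arXiv:1906.02367.
3. S. U. Stich. On communication compression for distributed optimization on heterogeneous data. arXiv:2009.02388.
4. M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
5. J. Song et al. A joint approach to local updating and gradient compression for efficient asynchronous federated learning. arXiv:2407.05125.
6. H. Anada, Y. Ou, S. Takamaeda-Yamazaki. TALLOP. arXiv:2610.22996.
7. A. Beznosikov, S. Horváth, P. Richtárik, M. Safaryan. On biased compression for distributed learning. arXiv:2002.12410.
8. D. Berg Thomsen, A. Taylor, A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594.
9. P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 1994.
10. V. Chatziafratis, T. Roughgarden, J. R. Wang. On the computational power of online gradient descent. COLT 2019.
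11. G. Andrade, R. Frongillo, G. Piliouras. No-regret learning in games is Turing complete. EC 2023.
12. D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.
13. ais523. The Waterfall Model. Esolang wiki.
14. L. Gąsieniec et al. Bamboo garden trimming problem. SOFSEM 2017.

## A Detailed Proof

### A.1 Technical Results

Consider the loss $\frac h2\mathbf x^\top P\mathbf x+\mathbf b^\top\mathbf x$, where $P$ is an orthogonal projection and $P\mathbf b=0$. A gradient step multiplies the range component by $q$ and shifts the kernel component by $-\gamma\mathbf b$. Therefore

$$\Delta_T=\gamma\tau\mathbf b+\alpha P\mathbf x_T.\tag{5}$$

We call the second term the *signal*.

**Lemma 1** (Programmable units). *Let $U,V\in\mathbb Q^{D\times s}$, $U^\top b=0$ and $4s\le d-2D$. For every sufficiently large integer $\lambda$, one can compute a rational matrix $E$ and a rational orthogonal projection $P$ with $P(b,0,0)=0$ and*

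$$P(x,x,0)=\lambda^{-1}\big(UV^\top x,\ (V-U)V^\top x,\ EV^\top x\big).$$

*Proof.* For large $\lambda$, the rational matrix $\lambda I-U^\top U-(V-U)^\top(V-U)$ is positive definite. Gaussian elimination writes it as $\sum_{i\le s}c_il_il_i^\top$ with rational vectors $l_i$ and rational $c_i>0$. Each $c_i$ is a sum of four rational squares. So the matrix equals $E^\top E$ for a rational $E$ with $4s$ rows, which we pad with zero rows.

Stack $U$, $V-U$ and $E$ into a matrix $W$. Then $W^\top W=\lambda I$, so $P=WW^\top/\lambda$ is an orthogonal projection. Finally, $W^\top(b,0,0)=0$ and $W^\top(x,x,0)=V^\top x$. ∎

Together with (5), this gives (2).

The instances of Section 4 are benign. All Hessians lie between $0$ and $LI$, the carriers cancel in pairs, and the anchors give $\nabla^2f\succeq\frac hnI$. Uncompressed FedAVG is $\mathbf x\mapsto(I-\bar A)\mathbf x$, where $\bar A$ is symmetric and $\frac\alpha nI\preceq\bar A\preceq I$.

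Fix a worker, a coordinate $j$ and a round $T$. Let $t<T$ be the last round in which the worker selected $j$, with $t=-1$ if there is none. The *window* of $j$ is $\{t+1,\dots,T\}$, its *age* is $T-t$, and its *height* is $(T-t)|\mathbf b[j]|$.

**Lemma 2** (Selection by height). *Suppose a worker has an integer carrier with at least $k$ nonzero entries. Suppose the $\ell_\infty$ norms of its signals through round $T$ sum to less than $\gamma\tau/2$. Then in round $T$, greater height implies greater magnitude before compression. In particular, only carrier coordinates are sent.*

*Proof.* Each entry is the sum of the updates over its window. Its magnitude thus differs from $\gamma\tau$ times its height by less than $\gamma\tau/2$. Heights are integers. ∎

**Lemma 3** (Selector schedule). *Suppose a worker with carrier $\pm b$ from (4) selects by height, and $k$ is on the menu.*

*(a) The coordinate $c$ is always strictly tallest. Gates have age less than $p$. A gate never has the same height as a pool coordinate.*

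*(b) If $k=\kappa$, then in a decision round all gates have age one and exactly one gate is withheld. In other rounds all gates are sent.*

*(c) If $k>\kappa$, all gates are always sent.*

*Proof.* (a) Let $H_T$ be the total height of the gates and the pool. Since $k\ge2$, one of the tallest among them is sent. Hence

$$H_{T+1}\le(1-1/d)H_T+d(mp-1),$$

and $H_T\le d^2(mp-1)$ by induction. This is below the carrier of $c$, and it bounds gate ages by $d^2<p$. A tie $a(mp-1)=a'p$ between a gate of age $a$ and a pool coordinate would force $p\mid a$.

For the other parts, put $k'=\kappa-g-1$. A pool coordinate of age less than $m$ is shorter than every gate. One of age $m$ is taller than a gate of age one.

(b) Each of the rounds $0,\dots,m-2$ sends $c$, all gates and $k'$ new pool coordinates. In round $m-1$, the remaining $k'+1$ pool coordinates have age $m$.

From then on, the pool consists of $m$ cohorts of ages $1,\dots,m$, and each round sends the oldest cohort. If that cohort has size $k'$, there is room for $c$ and all gates. The cohort of size $k'+1$ is oldest exactly in decision rounds, and it displaces one gate. All gates were sent in the preceding round, since $m\ge3$.

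(c) Assume all gates were sent in earlier rounds. Each such round then sent at least $k'+1$ pool coordinates.

Suppose some pool coordinate now has age at least $m$. It was passed over in the previous $m-1$ rounds, so no pool coordinate was sent twice in those rounds. Hence at most $mk'+1-(m-1)(k'+1)\le k'$ pool coordinates have age at least $m$. In every case at most $k'$ pool coordinates outrank a gate, so all gates are sent again. ∎

**Lemma 4** (Reading $\tau$). *One can compute an integer $R\ge2$ for which $\mathrm{code}$ is injective.*

*Proof.* Put $s=q^\tau$ and $\omega=1-\hat\rho/\rho$. Direct calculation gives

$$\frac1\omega=\frac{n-1}s+\frac n{1-s}.$$

If $\tau\ne\tau'$ gave the same value, then $(n-1)(1-s-s')=ss'$. Let $Q\ge2$ be the reduced denominator of $q$. The left side has denominator dividing $Q^{\max\{\tau,\tau'\}}$, while the right side has reduced denominator $Q^{\tau+\tau'}$. This is impossible, so the numbers $\beta(\tau)=1/\ln(\rho/\hat\rho)$ are distinct.

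Since $1/\omega-1\le\beta\le1/\omega$, we have

$$0\le\beta(\tau)-(n-1)q^{-\tau}\le\frac n{1-q}.$$

Thus $|\beta(\tau)-\beta(\tau')|\ge1$ for all distinct $\tau,\tau'$ outside an explicit finite set of pairs. So a positive lower bound on all gaps is computable.

Choose $R$ so that the numbers $\beta(\tau)\ln R$ are at least $m$ apart. The lemma follows because $\mathrm{code}(\tau)$ counts the $j\ge1$ with $jm-1<\beta(\tau)\ln R$. ∎

### A.2 Key Lemmas for Theorems 1 and 2

Let $\xi_T$ be the core of $x_T$, without the coordinates of the output selectors.

**Lemma 5** (Synchrony and decay). *One can compute $\eta>0$ and $K$ such that the following hold for all $(\tau,\delta)\in\mathbb N\times\mathcal D$ and all $T$.*

1. *$\mathbf x_T=(x_T,x_T,0)$ and $\|\xi_T\|\le K\eta(T+1)\rho^T$.*
2. *Every programmable worker selects by height.*
3. *The relays of a module send only bulk coordinates if $k<\kappa$, and send their whole updates if $k\ge\kappa$.*
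4. *The two controllers of a module select the same coordinates.*
5. *The messages of the controllers, and those of the relays, cancel on the bulk.*

*Proof.* We use induction on $T$. Assume item 1 through round $T$, and the other items before round $T$. All constants below are computable and independent of $\eta$, $\tau$ and $k$.

By Lemma 1, the signal of each programmable or relay worker in round $t\le T$ is linear in $\xi_t$. Its norm is at most $K_1\|\xi_t\|$. Since $\rho\le1-\gamma h/n$, these norms sum to at most $K_1K\eta(n/(\gamma h))^2$. Choose $\eta$ to make this less than $\gamma/2$. Lemma 2 then gives item 2.

If $k<\kappa$, a relay has $\kappa-5\ge k$ carrier coordinates, so Lemma 2 applies to it. If $k\ge\kappa$, its support has size at most $k$. This gives item 3. In both cases the two relays send opposite bulk entries.

The two controllers have equal ages, and hence equal heights. By Lemma 3(a), ties in positive height occur only within the pool or among gates. The pool has no signal, so both controllers resolve pool ties by index. Tied gates have a common age $a$ and a common window. At the controller with carrier $\pm b$, gate $j$ has magnitude

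$$\gamma\tau a(mp-1)+\frac\alpha\lambda\sum_{t\in\text{window}}\big(F_j(x_t)\mp z_t\big).\tag{6}$$

The term $z_t$ is common to these gates, so both controllers order them alike. This proves items 4 and 5.

No worker sends a nonzero entry outside its own copy. The two workers of a unit send equal messages on their respective copies. So $\mathbf x_{T+1}$ has the required form.

The core anchor always sends its whole update, and no other unit writes to $z$. Hence $z_t=\eta\rho^t$. The sum of the two controllers' messages is $2\alpha gz_T/(\lambda p)$ on $c$. On each gate that they send, it is

$$-\frac{2\alpha}\lambda\sum_{t\in\text{window}}z_t .\tag{7}$$

Gate windows are shorter than $p$, and $\rho\ge1/2$. Therefore

$$\xi_{T+1}=A\xi_T+v_T,\qquad\|v_T\|\le K_2\eta\rho^T.$$

The symmetric matrix $A$ comes from the core anchor and the relays with $\kappa\le k$. It satisfies $0\preceq A\preceq\rho I$. Any $K\ge\max\{\|\xi_0\|/\eta,\,2K_2\}$ closes the induction. ∎

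**Lemma 6** (Simulation). *If $k=\kappa$, the gates withheld by the module's controllers are, in order:*

- ***load**, exactly $\mathrm{code}(\tau)$ times;*
- ***go**, once;*
- *the transitions of the machine on input $\mathrm{code}(\tau)$, with **halt** repeated forever if it halts.*

*Proof.* Put $\nu=\frac2\lambda\big(\frac\alpha{n\rho}\big)^2$. Only the core anchor writes to $y$ and $y^*$, so $y_T=\hat\rho^Ty_0$ and $y^*_T=\rho^Ty_0/R$. Since $\alpha\ge\gamma h$, both lie in $(0,\nu z_T)$.

Consider a gate other than **halt** and $\bullet$. Each round multiplies its value by $\rho$ and subtracts $1/n$ times the message (7). Suppose it is withheld in round $t$, and hence sent in round $t+1$. Compared with a gate that is always sent, its value changes by $-\frac{2\alpha}{n\lambda}z_t$ at time $t+1$. At every time $T\ge t+2$ the change is

$$\rho^{T-t-2}(1-\rho)\frac{2\alpha}{n\lambda}z_t=\nu z_T .\tag{8}$$

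These changes add, because the recursion is linear.

Assume the earlier decisions form a legal computation with transition counts $w$. In particular, $\circ$ has never been withheld. At the next decision round, (8) gives

$$x_T[j]-x_T[\circ]=w_j\,\nu z_T$$

for every transition $j$ other than **halt**. By (6) and Lemma 3(b), a gate of least score is withheld.

In the start state, only **load** and **go** have negative scores. The gate **load** is withheld exactly when $y_T>y^*_T$, since a tie withholds the later gate **go**. This happens in the first $\mathrm{code}(\tau)$ decision rounds.

In any other state, measure scores in units of $\nu z_T$. The scores of **load** and **go** exceed $-1$. The idle gates, and all remaining gates that do not leave the current state, have nonnegative scores. There are three cases for the current state:

- An increment or **halt** has score $-1$.
- At a test with $C=0$, the zero branch has score $-2$ and the decrement has score $-1$.
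- At a test with $C\ge1$, the zero branch has nonnegative score and the decrement has score $-1$.

In each case the legal transition is the unique minimizer. ∎

**Lemma 7** (Relay outputs). *In each module:*

*(a) $u_T=0$ for all $T$ if $k<\kappa$, and $u_T>0$ for all $T\ge1$ if $k\ge\kappa$;*

*(b) if $k=\kappa$ and $(\tau,\delta)\in S$, then $o_T>0$ for all large $T$; otherwise $o_T=0$ for all $T$.*

*Proof.* If $k<\kappa$, only the anchor writes to $o$ and $u$, so both stay zero.

Let $k\ge\kappa$, and put $\theta=\rho-2\alpha/n\in(0,\rho)$. Each round multiplies $u^*+u$ by $\rho$ and $u^*-u$ by $\theta$. Hence $u_T=\frac\eta2(\rho^T-\theta^T)$, which proves (a).

Let $Y_T=x_T[\mathrm{halt}]-x_T[\bullet]$, and let $\iota_T=O(z_T)$ be the controllers' contribution to $Y_{T+1}$. By (5),

$$o_{T+1}=\rho o_T+\frac{2\alpha}{3n}(Y_T-o_T),\qquad Y_{T+1}=\rho Y_T-\frac{4\alpha}{3n}(Y_T-o_T)+\iota_T .$$

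Equivalently,

$$(Y+2o)_{T+1}=\rho\,(Y+2o)_T+\iota_T,\qquad (Y-o)_{T+1}=\theta\,(Y-o)_T+\iota_T .$$

Suppose $k>\kappa$, or $k=\kappa$ and the machine does not halt. By Lemmas 3(c) and 6, both **halt** and $\bullet$ are always sent. Then $\iota_T=0$ and $o_T=0$ for all $T$.

Otherwise **halt** is withheld infinitely often, and $\bullet$ is never withheld. The calculation (8) applies to $Y+2o$ and gives $(Y+2o)_T/z_T\to+\infty$. Since $\theta<\rho$, the ratio $(Y-o)_T/z_T$ is bounded. Subtracting gives $3o_T/z_T\to+\infty$. ∎

### A.3 Proof of Theorem 1

Consider the output units of a module.

If $k<\kappa$, their signals vanish by Lemma 7, so their messages cancel.

If $k\ge\kappa$, Lemma 3 shows that both send $c$ and the same number of pool coordinates in each round. They choose those coordinates by age and index. Their messages therefore cancel outside $j_1,j_2$. Together with Lemma 5, this shows that the bulk stays zero.

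If $k>\kappa$, both gates are always sent, so their carriers also cancel.

Now let $k=\kappa$. In each decision round, the second unit withholds $j_1$, because $u_T>0$. The first unit withholds $j_1$ if $o_T>0$, and withholds $j_2$ if $o_T=0$.

**The case $(\tau,\delta)\in S$.** By Lemma 7, the two units eventually agree. From then on only signals reach the output gates, over windows of length at most two. By Lemma 5, every output gate satisfies

$$x_{T+1}[j]=\rho x_T[j]+O(T\rho^T).$$

Hence $\|\mathbf x_T\|=O(T^2\rho^T)$.

**The case $(\tau,\delta)\notin S$.** In every decision round, the first unit sends $\gamma\tau(mp-1)\ge\gamma$ on $j_1$, and the second sends nothing there. Thus $|x_{T+1}[j_1]-\rho x_T[j_1]|\ge\gamma/n$. At least one of $\mathbf x_T,\mathbf x_{T+1}$ therefore has norm at least $\gamma/(2n)$.

Also $\|\mathbf x_0\|\ge\eta$. So at least $1+\lfloor(N-1)/m\rfloor\ge N/m$ of the first $N$ iterates have norm at least $\min\{\eta,\gamma/(2n)\}$. Strong convexity gives

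$$G_N\ge\frac{h^2}{n^2m}\min\Big\{\eta,\frac\gamma{2n}\Big\}^2\qquad\text{for all }N.$$

This bound does not depend on $\tau$, and $m$ takes finitely many values. Multiplying $\mathbf x_0$ and all linear terms by a positive integer multiplies every iterate by that integer. A large enough multiplier gives $G_N\ge\epsilon$.

For the converse, $G_N$ is a computable rational number. A search for $N$ with $G_N<\epsilon$ halts exactly on the pairs that reach $\epsilon$. ∎

### A.4 Proof of Theorem 2

In a module where $o_T=0$ for all $T$, the output units have opposite updates, so their messages cancel. If $(\tau,\delta)\notin S$, this holds in every module. The bulk then stays zero, and Lemma 5 gives item 1.

Let $(\tau,\delta)\in S$ and consider the module with $\kappa=k$. Only its output units and the bulk anchor make a net contribution to the bulk.

**Step 1: the two schedules.** In the first $m$ rounds, each output unit sends the ring in $m$ consecutive blocks of size $\kappa$. Its accumulated vector is constant on each of these blocks and on the stall block. So every later round sends either the oldest ring block or the stall block.

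The oldest ring block has age at least $m$, and hence height at least $2Bm$. The stall block therefore cannot be sent before age $2m$. When its age is $2m$ or $2m+1$, the preceding $m$ rounds all served the ring, so the oldest ring block has height exactly $2Bm$. Thus the stall block ties at age $2m$ and wins outright at age $2m+1$.

The second unit has no signal, so the ring wins its ties by index. This unit stalls once every $2m+1$ rounds. Its schedule eventually has period $2m+1$ and sends each ring block twice per period.

At the first unit, eventually $o_t>0$ throughout every window. The signal is then positive on the stall block and negative on the ring. This unit stalls once every $2m$ rounds. In $2m^2$ rounds it serves the ring $m(2m-1)$ times, a multiple of $m$. So its schedule eventually has period $2m^2$.

**Step 2: the schedules decorrelate.** Fix a ring coordinate $j$. Let $a^+_T$ and $a^-_T$ be its ages at the first and second units. Put

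$$\ell=\lfloor m/2\rfloor,\qquad X^\pm_T=a^\pm_{T+\ell}-a^\pm_T.$$

Choose $T$ uniformly from a sufficiently late interval of length $2m^2(2m+1)$. The two periods are coprime, so $X^+$ and $X^-$ are independent by the Chinese remainder theorem. Both have mean zero by periodicity.

We have $X^-=\ell$ unless the second unit sends $j$ in one of the rounds $T,\dots,T+\ell-1$. That event has probability at most $2\ell/(2m+1)\le1/2$. Jensen's inequality gives

$$\mathbb E|X^+-X^-|\ \ge\ \mathbb E|X^-|\ =\ 2\,\mathbb E\max\{X^-,0\}\ \ge\ \ell .\tag{9}$$

**Step 3: the anchor cannot remove the oscillation.** Let $J_T$ be the total that the bulk anchor sends on $j$ before round $T$. Its messages are sums of $\alpha x_t[j]$ over disjoint windows. Whichever coordinates it selects, it follows that

$$\sum_{T<N}|J_{T+1}-J_T|\le\alpha\sum_{T<N}|x_T[j]| .\tag{10}$$

Before round $T$, the output units have sent carrier totals $\pm2B\gamma\tau(T+1-a_T^\pm)$ on $j$. The first unit has also sent a signal total $\sigma_T$, which converges by Lemma 5. Hence

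$$x_T[j]=\frac{2B\gamma\tau}n(a_T^+-a_T^-)-\frac{J_T+\sigma_T}n .$$

Taking differences at lag $\ell$ gives

$$\frac{2B\gamma\tau}n|X^+_T-X^-_T|\le|x_{T+\ell}[j]|+|x_T[j]|+\frac{|J_{T+\ell}-J_T|}n+o(1).$$

Sum over $T<N-\ell$ and apply (9) and (10). With $\Lambda=\gamma\tau h\ell/n$ and $\alpha\le\gamma\tau h$, we obtain

$$\liminf_N\frac1N\sum_{T<N}|x_T[j]|\ \ge\ \frac{2B\gamma\tau\ell/n}{2+\alpha\ell/n}\ \ge\ \frac{2B}h\cdot\frac\Lambda{2+\Lambda}.$$

**Step 4: summing over the ring.** The two copies contain $2m\kappa\ge M$ ring coordinates. We use Cauchy–Schwarz, the bound $\|\nabla f(\mathbf x)\|\ge\frac hn\|\mathbf x\|$, and $\zeta^2\le8B^2M$:

$$\liminf_NG_N\ge\frac{4B^2M}{n^2}\Big(\frac\Lambda{2+\Lambda}\Big)^2\ge\frac{\zeta^2}{2n^2}\Big(\frac\Lambda{2+\Lambda}\Big)^2 .$$

By (3), $\ell\ge m/3\ge1/(15\delta)$, so $\Lambda\ge\psi/(30n)$. It follows that $\Lambda/(2+\Lambda)\ge\min\{1,\psi\}/(61n)$. Since $2\cdot61^2<10^4$, this proves (1). ∎

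### A.5 Proof of Corollary 3

(a) Given a program, let $S$ consist of the fixed pair if the program halts, and be empty otherwise. Build the instance of Theorem 2. If the program halts, a valid bound is at least the right side of (1). If it does not halt, the run converges linearly. An algorithm that always returned less in the second case would decide the halting problem.

(b) Given a program, put the first pair in $S$ if it halts with output 1. Put the second pair in $S$ if it halts with output 2. On the instance of Theorem 2, at least one of the two pairs converges to the minimizer. A correct tuner would therefore always answer. It would choose the second pair for programs with output 1 and the first pair for programs with output 2. This is impossible, because these two sets of programs are recursively inseparable.

(c) Apply Theorem 1 with $r=1$ and an undecidable r.e. set of values of $\tau$. A computable bound on the number of rounds would let us decide that set by simulation. ∎

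### A.6 Proof of the Proposition

Put $a=\gamma\tau$, so that $aL\le\psi\le1/15$. Let $\Gamma_T=\frac1n\sum_i\|\nabla f_i(\mathbf x_T)\|^2$. Bars denote averages over workers, and sums run over $T<N$.

By induction on $j\le\tau$, the $j$-th local iterate lies within $2j\gamma\|\nabla f_i(\mathbf x_T)\|$ of $\mathbf x_T$. Hence

$$\|\Delta^i_T\|\le2a\|\nabla f_i(\mathbf x_T)\|,\qquad\|\Delta^i_T/a-\nabla f_i(\mathbf x_T)\|\le aL\|\nabla f_i(\mathbf x_T)\| .$$

Top-$k$ gives $\|\mathbf e^i_{T+1}\|\le(1-\delta/2)(\|\mathbf e_T^i\|+\|\Delta_T^i\|)$. Young's convolution inequality then yields

$$L^2\sum\|\bar{\mathbf e}_T\|^2\le16\psi^2\sum\Gamma_T .$$

The virtual sequence $\tilde{\mathbf x}_T=\mathbf x_T-\bar{\mathbf e}_T$ satisfies $\tilde{\mathbf x}_{T+1}=\tilde{\mathbf x}_T-\bar\Delta_T$. By smoothness and $aL\le1$,

$$f(\tilde{\mathbf x}_{T+1})\le f(\tilde{\mathbf x}_T)-\frac a2\|\nabla f(\tilde{\mathbf x}_T)\|^2+\frac a2\|\bar\Delta_T/a-\nabla f(\tilde{\mathbf x}_T)\|^2 .$$

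The last squared norm is at most $2\psi^2\Gamma_T+2L^2\|\bar{\mathbf e}_T\|^2$. Sum over $T$, and use $\|\nabla f(\mathbf x_T)\|^2\le2\|\nabla f(\tilde{\mathbf x}_T)\|^2+2L^2\|\bar{\mathbf e}_T\|^2$ and Assumption 2. This gives

$$G_N\le\frac{4(f(\mathbf x_0)-f^*)}{aN}+100\psi^2(\zeta^2+Z^2G_N).$$

Since $100\psi^2Z^2\le1/2$, rearranging proves the claim. ∎
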